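\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\begin{frontmatter}

\title{Task-space coordinated tracking of heterogeneous manipulators with exact resolution of nondegenerate prioritized subtasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers redundant and nonredundant manipulators that track a leader with bounded velocity and acceleration over a fixed leader-rooted digraph. Existing controller-estimator algorithms make the self-motion follow a projected gradient, which in general does not minimize the performance index while the leader moves. We give an algorithm that asymptotically tracks both the leader and the lexicographic optimum of any number of time-varying, possibly conflicting subtasks. The optimum is taken within a region where it is assumed nondegenerate, and the motion must eventually stay in that region. We prove the latter property for large initial gains, under conditions on the region and on the initial configuration. The algorithm needs no dynamic model, no known bound on the leader or the disturbances, and no matrix inverse or projector. Its weights grow without bound, yet the torque is continuous, and it is bounded when all subtasks are nondegenerate. Among ordered power-law weights, the guarantees hold for all admissible tasks if and only if each weight outgrows the square of the next.
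\end{abstract}

\end{frontmatter}

\section{Introduction}

Teleoperation, cooperative handling and multi-fingered grasping require several end-effectors to follow one motion. The arms involved often have different numbers of joints, and are then called multiple heterogeneous manipulators (MHMs). The spare joints of the redundant arms serve subtasks such as clearance, posture and manipulability.

Task-space synchronization of MHMs was obtained on balanced graphs in \cite{Liu}. Ge et al.\ \cite{Ge} introduced distributed controller-estimator algorithms (DCEA) for leader-rooted digraphs. Their Theorem 2 gives asymptotic tracking from a dynamic regressor, a known disturbance bound and known bounds on three derivatives of the leader, assuming that singularities are avoided. Later work obtained model-independent tracking in the joint space \cite{Ye} and finite-time tracking in the task space \cite{Feng}. However, the subtask guarantee in \cite{Ge}, which goes back to \cite{Hsu}, says only that the self-motion velocity approaches a projected gradient. When the leader moves, the performance index then need not approach its minimum (Remark \ref{r:lag}).

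Prioritized subtasks have mostly been studied for a single arm, using nested projectors \cite{Sic,An}. Convergence is known for independent tasks \cite{Ant}, for conflicting tasks with constant targets \cite{DOP}, and, given the dynamic model, for moving targets that can be met simultaneously \cite{DO}. The extended Jacobian \cite{Bai} follows the optimum of one index by using its Hessian. Constant weights produce a compromise between tasks \cite{Bou}, while diverging weights select hierarchical minimizers of static convex problems \cite{Cab,AC}. We know of no result, even for one arm, that tracks the moving optimum of several conflicting levels exactly from gradients alone.

This paper provides such a result for MHMs. The contributions are the following.
1) In contrast with \cite{Ge,DOP,DO}, any number of moving and conflicting subtasks converge to their lexicographic optimum, with bounded continuous torque, provided that the motion eventually stays in a region where this optimum is nondegenerate (Theorem \ref{t:main}).
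2) With no prioritized subtask, we recover the conclusion of \cite[Theorem 2]{Ge} without the regressor, the known bounds or the jerk condition, and only position estimates are exchanged (Corollary \ref{c:ge}).
3) For large initial gains, the hypothesis on the motion, including singularity avoidance, is derived from conditions on the tasks and the initial configuration (Theorem \ref{t:stay}).
4) Diverging weight ratios turn out to be insufficient. For ordered power-law weights, the exact requirement is that each weight outgrow the square of the next (Theorem \ref{t:nec}).

Section 2 formulates the problem, Section 3 contains the algorithm and its analysis, Section 4 works out an example, and Section 5 concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\nabla$ is the gradient in the joint variables, and $A^\dag=A^T(AA^T)^{-1}$. The positive constants $c$ and $K$ may change from line to line. Differential relations hold almost everywhere.

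\section{Preliminaries}

\subsection{Dynamics and Kinematics}

For $t\ge0$, manipulator $i\in\mathcal V=\{1,\dots,n\}$ obeys
\begin{equation}\label{plant}
H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=u_i,\qquad x_i=\psi_i(q_i),
\end{equation}
with $q_i\in\R^{p_i}$, $x_i\in\R^m$, $p_i\ge m$ and $J_i=\partial\psi_i/\partial q_i$. We use the following properties, which are standard for revolute arms.\\
(P1) $H_i$ is symmetric and $cI\le H_i\le KI$.\\
(P2) $H_i,C_i,g_i$ are locally Lipschitz, $\|C_i\|\le K\|\dot q_i\|$, $g_i$ is bounded, and $d_i$ is measurable and bounded.\\
(P3) $\psi_i$ is $C^2$, with bounded first and second derivatives.\\
The controller knows neither $H_i,C_i,g_i,d_i$ nor these constants.

\subsection{Graph Theory}

Let $\varepsilon_{ij}>0$ if node $i$ receives from node $j$, and $b_i>0$ if it receives the leader's position $x_0\in\R^m$. These weights are zero otherwise. Let $\mathcal L$ be the Laplacian and $\mathcal M=\mathcal L+{\rm diag}(b_i)$. We assume:\\
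(A1) Every node can be reached from the leader along a directed path.\\
(A2) The velocity $v_0=\dot x_0$ is bounded and Lipschitz.

Under A1 there is a positive definite diagonal $P$ with $P\mathcal M+\mathcal M^TP>0$; see, e.g., \cite[Lemma 4]{Ye}.

\subsection{Problem Statement}

We omit the index $i$ when one manipulator is discussed. It carries $r\ge0$ performance indices $h_1(q,t),\dots,h_r(q,t)$, in decreasing priority, and a preferred velocity $\varphi(q,t)$ for any freedom that remains. The maps $\nabla h_k$ and $\varphi$ are locally Lipschitz in $(q,t)$, with norms at most $K(1+\|q\|)$. A nonredundant arm has $r=0$ and $\varphi=0$.

The aim is to minimize $h_1$ subject to $\psi(q)=x_0$, then $h_2$ among those minimizers, and so on. Nondegeneracy of the first $\ell\le r$ levels is expressed as follows.

\medskip\noindent
(A3) There are relatively open sets $Q_0\supseteq\dots\supseteq Q_\ell$ in $\R^p\times[0,\infty)$ such that:

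(i) On $Q_0$, the maps $\varphi,\nabla h_1,\dots,\nabla h_r$ are bounded and have a uniform local Lipschitz constant.

(ii) On $Q_k$, $1\le k\le\ell$,
\begin{equation}\label{nf}
h_k(q,t)=V_k(\psi(q),t)+\tfrac12\|z_k(q,t)\|^2+\sum_{j=1}^{k-1}z_j(q,t)^Ta_{kj}(q,t).
\end{equation}
Here the vector functions $z_k,a_{kj}$ are $C^2$ and bounded with their first two derivatives, and $V_k\in C^3(\R^m\times[0,\infty))$ has bounded derivatives of orders one to three.

(iii) Put $Z_0=J$, $Z_k=\partial z_k/\partial q$ and $\bar Z_k=\col(Z_0,\dots,Z_k)$. Then $\bar Z_k\bar Z_k^T\ge cI$ on $Q_k$, $0\le k\le\ell$.

\medskip\noindent
(A4) $(q(t),t)\in Q_\ell$ for all sufficiently large $t$.

\medskip
Fix $(x,t)$ and consider the configurations in $Q_\ell$ with $\psi(q)=x$. If $z_1,\dots,z_\ell$ have a common zero among them, then by (\ref{nf}) the lexicographic minimizers of $h_1,\dots,h_k$ among them are exactly those with $z_1=\dots=z_k=0$, and the optimal value of $h_k$ is $V_k(x,t)$. The terms $V_k$ and $a_{kj}$ describe the conflicts of level $k$ with the maintask and with level $j$. None of $z_k,a_{kj},V_k,Q_k,\ell$ is known to the controller.

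Let $\Pi_k=I-\bar Z_k^\dag\bar Z_k$ and $\Pi_{-1}=I$. There are three control objectives.

Maintask: $x-x_0\to0$ and $\dot x-v_0\to0$.

Subtask $k$: $z_k\to0$, $\dot z_k\to0$ and $h_k(q,t)-V_k(x_0,t)\to0$.

Residual subtask (for $\ell=r$): $e_s=\Pi_r(\dot q-\varphi)\to0$.

\begin{remark}
Locally, (\ref{nf}) is the Morse--Bott form of quadratic growth about smooth solution manifolds. Indeed, let the data be smooth, and let $(\psi,\tilde z_1,\dots,\tilde z_\ell)$ have full rank at a common zero of the $\tilde z_k$. Suppose $h_k-V_k$ lies between two positive multiples of $\|\tilde z_k\|^2$ wherever $\tilde z_1,\dots,\tilde z_{k-1}$ vanish. Complete these maps to coordinates. Taylor's formula gives $h_k-V_k=\frac12\tilde z_k^TP_k\tilde z_k+\sum_{j<k}\tilde z_j^T\tilde a_{kj}$ with $P_k>0$ nearby, and $z_k=P_k^{1/2}\tilde z_k$ yields (\ref{nf}). The rank condition concerns the $z_k$. The gradients $\nabla h_k$ and the rows of $J$ may be linearly dependent, so the optimum may be an algorithmic singularity.
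\end{remark}

\begin{remark}\label{r:lag}
For $r=0$, $e_s$ is the subtask error of \cite{Ge,Hsu}. Its convergence does not imply optimality. Take $\psi=(q_1+q_3,q_2)$, $x_0=(\sin t,0)$, $h=q_3^2/2$ and $\varphi=-\alpha\nabla h$ with $\alpha>0$. The maintask and $e_s\to0$ together force $2\dot q_3+\alpha q_3-\cos t\to0$. Hence $\limsup|q_3|=(\alpha^2+4)^{-1/2}$, although $q_3=0$ is always feasible. Convergence of those errors in finite time would not change this.
\end{remark}

\section{Task-space Coordinated Tracking with Prioritized Subtasks}

\subsection{Distributed Controller-Estimator Algorithms}

Fix a common nondecreasing $C^2$ schedule $\mu$ with $\mu(0)=1$, $\mu\to\infty$, and $\dot\mu/\mu$, $\ddot\mu/\mu$ bounded. Examples are $e^t$, $1+t$ and $\ln(e+t)$. The estimator is
\begin{equation}\label{est}
\dot{\hat x}_i=-\mu(t)\Big[\sum_j\varepsilon_{ij}(\hat x_i-\hat x_j)+b_i(\hat x_i-x_0)\Big].
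\end{equation}
Each manipulator selects $\kappa\ge1$, $T>0$ and $\gamma_0\ge\dots\ge\gamma_r>0$, and sets $w_k=(\kappa\mu)^{\gamma_k}$ and $w_{r+1}=1$. Its reference velocity and control law are
\begin{align}
\nu&=-w_0J^T(x-\hat x)-\sum_{k=1}^rw_k\nabla h_k+\varphi,\qquad s=\dot q-\nu,\label{ref}\\
u&=-\frac{\rho\,s}{\rho^2-\|s\|^2},\qquad \rho(t)=\frac1{w_0(t)}+\|s(0)\|\max\{1-t/T,0\}.\label{law}
\end{align}
The design condition is
\begin{equation}\label{gam}
\gamma_{k-1}>2\gamma_k,\qquad k=1,\dots,r.
\end{equation}
Under (\ref{gam}), the quantity
\[
\delta(t)=\max_{0\le k\le r}w_{k+1}^2/w_k
\]
is a negative power of $\kappa\mu(t)$. It dominates every $w_{k+1}/w_k$ and $1/w_k$, $k\le r$.

\begin{remark}
The separate ingredients are known. Formula (\ref{ref}) is a weighted Jacobian-transpose scheme \cite{SS}, (\ref{law}) is a funnel controller \cite{IRS} with a vanishing funnel \cite{LT}, and leader estimators with growing gains appear in \cite{WS}. The new point is that, under (\ref{gam}), the unbounded and opposing terms of (\ref{ref}) cancel to a bounded Lipschitz velocity that follows the moving lexicographic optimum.
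\end{remark}

\subsection{Boundedness Analysis}

\begin{lemma}\label{l:cmp}
Let $a=c\mu^{\alpha}$ and $b=K\mu^{\alpha'}$ with $\alpha>0$ and $\alpha'\in\R$. If $N\ge0$ is locally absolutely continuous and $\dot N\le-aN+b$ for large $t$, then $N=O(b/a)$.
\end{lemma}

\begin{proof}
The logarithmic derivative of $a/b$ is bounded and $a\to\infty$. So $Y=aN/b$ eventually satisfies $\dot Y\le-a(Y/2-1)$, and is bounded.
\end{proof}

\begin{theorem}\label{t:bd}
Under A1 and A2, the closed loop (\ref{plant}), (\ref{est})--(\ref{law}) has a unique solution on $[0,\infty)$ for every initial state. Moreover:\\
(a) $\hat x_i-x_0$ and $\dot{\hat x}_i-v_0$ are $O(1/\mu)$, and $\dot{\hat x}_i$, $\ddot{\hat x}_i$ are bounded.\\
(b) $\|s\|<\rho$ and $u$ is continuous.\\
(c) If $\dot q$ and $\dot\nu$ are bounded for large $t$, then $u$ is bounded.
\end{theorem}

\begin{proof}
If $\dot\xi=-\mu\mathcal M\xi+O(1)$, then $N=\xi^TP\xi$ satisfies $\dot N\le-c\mu N+K/\mu$, and Lemma \ref{l:cmp} gives $\xi=O(1/\mu)$. Fix one task coordinate and stack the errors $\hat x_i-x_0$ in $\tilde x$. Then $\dot{\tilde x}=-\mu\mathcal M\tilde x-1_nv_0$, where $1_n$ is the vector of ones. So $\tilde x=O(1/\mu)$, and $\dot{\hat x}=-\mu\mathcal M\tilde x$ is bounded. Next,
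\[
\ddot{\hat x}=\ddot{\tilde x}+1_n\dot v_0=-\mu\mathcal M\dot{\tilde x}+(\dot\mu/\mu)\dot{\hat x}.
\]
The same estimate gives $\dot{\tilde x}=O(1/\mu)$, so $\ddot{\hat x}$ is bounded. This is (a).

Each manipulator has a unique maximal Carath\'eodory solution in the open set $\|s\|<\rho$. Suppose $\dot q$ and $\dot\nu$ are bounded on $[0,t_1)$, $t_1\le\infty$. By P1 and P2, $\dot s=H^{-1}u+O(1)$. With $\theta=\|s\|/\rho$, we get for $s\ne0$
\[
\frac d{dt}\|s\|\le-\frac{c\,\theta}{1-\theta^2}+K.
\]
Choose $\theta_*\in(\theta(0),1)$ so that the right side is below $-\sup|\dot\rho|$ for $\theta\ge\theta_*$. Then $\|s\|-\theta_*\rho$ starts negative and decreases whenever it is positive. Thus $\theta\le\theta_*$, and $\|u\|=\theta/(1-\theta^2)$ is bounded on $[0,t_1)$.

If the maximal interval were finite, then $\|\dot q\|\le K(1+\|q\|)$ on it. Hence $q$, $\dot q$ and $\dot\nu$ would be bounded. The solution would stay in a compact subset of $\|s\|<\rho$, contradicting maximality. This proves global existence and (b). Taking $t_1=\infty$ gives (c).
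\end{proof}

The next lemma is the key step. It absorbs all conflicts into a small shift of the residuals and a small potential. Put $z_0=\psi(q)-\hat x(t)$ and
\[
z=\col(z_0,\dots,z_\ell),\qquad D={\rm diag}(w_0I,\dots,w_\ell I),\qquad \bar w=w_{\ell+1}.
\]
The matrix $\Gamma=\dot DD^{-1}$ is bounded.

\begin{lemma}\label{l:sq}
Assume A1--A3 and (\ref{gam}). There are $C^2$ maps $\sigma=\col(\sigma_0,\dots,\sigma_\ell)$ and $\Phi$ on $Q_\ell$ such that, together with their first two derivatives in $(q,t)$, $\sigma_j=O(w_{j+1}/w_j)$ and $\Phi=O(\delta)$, and
\begin{equation}\label{red}
\nu=-B^Ty+f,\qquad f=\varphi+\nabla\Phi-\sum_{k>\ell}w_k\nabla h_k,
\end{equation}
where $e=z+\sigma$, $B=\partial e/\partial q$ and $y=De$. Let $G=BB^T$, $\beta=Bf+\partial e/\partial t$ and $U=\frac12e^TDe$. Whenever $(q,t)\in Q_\ell$, $\|s\|\le1$ and $\delta$ is small enough, we have $cI\le G\le KI$ and
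\begin{gather}
\dot e=-Gy+\beta+Bs,\qquad \|\beta\|\le K\bar w,\label{edot}\\
\dot U\le-c\|y\|^2+K\bar w^2,\quad \|y\|^2\ge2w_\ell U,\quad \|\dot q\|\le K(\|y\|+\bar w),\label{U}\\
\|\dot B\|+\|\dot G\|\le K(1+\|\dot q\|),\qquad \|\dot f\|+\|\dot\beta\|\le K\bar w(1+\|\dot q\|).\label{lip}
\end{gather}
The constants and the threshold for $\delta$ are independent of $\kappa$, $T$, the dynamic terms and the initial state of the manipulator.
\end{lemma}

\begin{proof}
Write $V_k(\psi,t)=V_k(\hat x,t)+z_0^Ta_{k0}$, where
\[
a_{k0}=\int_0^1\nabla_xV_k(\hat x+\tau z_0,t)\,d\tau .
\]
By P3, A3 and Theorem \ref{t:bd}(a), $a_{k0}$ is bounded with its first two derivatives. Define
\[
\sigma_j=\sum_{k=j+1}^{\ell}\frac{w_k}{w_j}a_{kj},\qquad \Phi=\frac12\sum_{j=0}^{\ell}w_j\|\sigma_j\|^2 .
\]
The first two derivatives of a power of $\kappa\mu$ are bounded multiples of that power, which gives the bounds on $\sigma_j$ and $\Phi$. Summing (\ref{nf}) and completing the squares yields
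\[
\frac{w_0}2\|z_0\|^2+\sum_{k=1}^\ell w_kh_k=\frac12e^TDe-\Phi+\sum_{k=1}^\ell w_kV_k(\hat x,t).
\]
The last sum does not depend on $q$, so taking gradients gives (\ref{red}).

Since $B=\bar Z_\ell+O(\delta)$, the bounds on $G$ follow from A3. The first two derivatives of $e$ are bounded, $\|f\|\le K\bar w$, and $\dot q=-B^Ty+f+s$. With A3(i), this gives (\ref{edot}), (\ref{lip}) and the bound on $\dot q$. The inequality $\|y\|^2\ge2w_\ell U$ holds because $D\ge w_\ell I$. Finally,
\[
\dot U=y^T\dot e+\tfrac12e^T\dot De\le-c\|y\|^2+K\bar w\|y\|+KU,
\]
and $U\le\delta\|y\|^2$. Young's inequality completes (\ref{U}).
\end{proof}

The torque bound rests on the following estimate. Its triangular change of variables is in the spirit of multiple-time-scale analysis \cite{KKO}.

\begin{lemma}\label{l:inf}
Assume (\ref{gam}). For large $t$, let $G(t)$ be symmetric and Lipschitz with $cI\le G\le KI$, and let $F(t)$ be bounded. Then every solution of $\dot\chi=-DG\chi+\Gamma\chi+DF$ is bounded.
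\end{lemma}

\begin{proof}
Factor $G=L\Delta L^T$, where $L$ is block lower triangular with identity diagonal blocks and $\Delta={\rm diag}(\Delta_0,\dots,\Delta_\ell)$. The $\Delta_k$ are Schur complements, so $\Delta_k\ge cI$. The factors depend smoothly on $G$, so $L,L^{-1},\dot L,\Delta$ are bounded. For $\xi=L^T\chi$,
\[
D^{-1}\dot\xi=-(D^{-1}L^TD)(L\Delta\xi-F)+D^{-1}(L^T\Gamma+\dot L^T)L^{-T}\xi .
\]
The $(k,j)$ block of $D^{-1}L^TD$, $j>k$, carries the factor $w_j/w_k\to0$. Hence this matrix tends to $I$, while $D^{-1}\to0$. Therefore, where $\xi_k\ne0$,
\begin{equation}\label{tri}
\frac1{w_k}\frac d{dt}\|\xi_k\|\le-c\|\xi_k\|+K\sum_{j<k}\|\xi_j\|+o(1)\|\xi\|+K .
\end{equation}
Take $0<\theta<\min\{1/2,c/(4K)\}$ and $N=\max_k\theta^k\|\xi_k\|$. If $k$ attains the maximum, then $\sum_{j<k}\|\xi_j\|\le2\theta\|\xi_k\|$ and $\|\xi\|\le(\ell+1)\theta^{-\ell}\|\xi_k\|$. For large $t$, the right side of (\ref{tri}) is then at most $-cN/4+K$. Almost everywhere, $\dot N$ equals the derivative of a maximizing term. So $N$ eventually decreases whenever $N>4K/c$.
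\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{t:main}
Assume A1 and A2, and apply the DCEA (\ref{est})--(\ref{law}) with (\ref{gam}) to (\ref{plant}). For every manipulator that satisfies A3 and A4 with some $\ell\le r$:\\
(a) The maintask and subtasks $1,\dots,\ell$ are achieved, even if the lower levels are degenerate. The errors $x-x_0$, $\dot x-v_0$, $z_k$, $\dot z_k$ and $h_k-V_k(x_0,t)$, $1\le k\le\ell$, are all $O(\delta+1/\mu)$.\\
(b) If $\ell=r$, then also $e_s=O(\delta)$, and the joint velocity and the continuous torque are bounded on $[0,\infty)$.\\
In particular, these errors decay at any prescribed exponential rate if $\mu=e^{\lambda t}$ with $\lambda$ large enough.
\end{theorem}

\begin{proof}
We bound $y$, then estimate the errors, and finally bound the torque. Lemma \ref{l:sq} applies for all large $t$, and $w_0\|s\|\le1$ for $t\ge T$.

First, there are arbitrarily large times at which $\|y\|\le K_1\bar w$, for a suitable $K_1$. Otherwise (\ref{U}) would give $\dot U\le-1$ eventually, although $U\ge0$. Set
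\[
\eta=y-G^{-1}\beta,\qquad N=\eta^TG\eta .
\]
At those times $N\le K_2\bar w^2$, with a constant $K_2$. From (\ref{edot}),
\begin{equation}\label{eta}
\dot y=-DG\eta+DBs+\Gamma y,\qquad \dot\eta=-DG\eta+F,
\end{equation}
where $F=DBs+\Gamma y-\frac d{dt}(G^{-1}\beta)$. By (\ref{U}) and (\ref{lip}), $\|\dot q\|\le K(\bar w+\|\eta\|)$ and $\|F\|\le K\bar w(\bar w+\|\eta\|)$. Hence
\begin{equation}\label{N}
\begin{aligned}
\dot N&=-2(G\eta)^TD(G\eta)+2\eta^TGF+\eta^T\dot G\eta\\
&\le-cw_\ell N+K\|\eta\|(\bar w+\|\eta\|)^2 .
\end{aligned}
\end{equation}
Since $\bar w/w_\ell\to0$, the right side is eventually negative on the band $K_2\bar w^2\le N\le2K_2\bar w^2$. As $\bar w$ is nondecreasing, $N\le K_2\bar w^2$ for all large $t$. Thus $y$ and $\dot q$ are $O(\bar w)$.

Second, (\ref{N}) now gives
\[
\dot N\le-cw_\ell N+K\bar w^2\sqrt N\le-\tfrac c2w_\ell N+K\bar w^4/w_\ell .
\]
By Lemma \ref{l:cmp}, $\eta=O(\bar w^2/w_\ell)=O(\delta)$. Therefore $\dot e=-G\eta+Bs=O(\delta)$. Also $e=D^{-1}y=O(\delta)$, $\sigma=O(\delta)$, and $\dot\sigma_j=O(\bar ww_{j+1}/w_j)=O(\delta)$. So $z$ and $\dot z$ are $O(\delta)$. Part (a) follows from Theorem \ref{t:bd}(a) and (\ref{nf}).

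Third, let $\ell=r$, so that $\bar w=1$. Then $y$, $\dot q$, $\dot B$, $\dot G$, $\dot f$ and $F$ are bounded. Since $\Pi_r\bar Z_r^T=0$, (\ref{red}) gives
\[
e_s=\Pi_r\big[-(B-\bar Z_r)^Ty+\nabla\Phi+s\big]=O(\delta).
\]
By (\ref{eta}), the vector $\chi=DG\eta$ satisfies
\[
\dot\chi=-DG\chi+\Gamma\chi+D(\dot G\eta+GF),
\]
so it is bounded by Lemma \ref{l:inf}. Then $\dot y=-\chi+DBs+\Gamma y$ is bounded, and so is $\dot\nu=-\dot B^Ty-B^T\dot y+\dot f$. Theorem \ref{t:bd}(c) bounds the torque.
\end{proof}

The case $r=\ell=0$ gives the following.

\begin{corollary}\label{c:ge}
Assume A1 and A2, and let $r_i=0$ for all $i$. Suppose each $\varphi_i$ is bounded and Lipschitz, and $J_iJ_i^T\ge cI$ along the motion. Then the DCEA gives $x_i-x_0\to0$, $\dot x_i-v_0\to0$ and $(I-J_i^\dag J_i)(\dot q_i-\varphi_i)\to0$, with bounded continuous torques.
\end{corollary}

These limits are the conclusion of \cite[Theorem 2]{Ge}, and the rank hypothesis is the one made there. The uniform lower bound on $H_i$ and the bounds on $\partial J_i/\partial q_i$, $\varphi_i$ and its derivative are used tacitly in that proof, where the regressor and $\dot s_i$ are bounded.

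We next derive A4. Freeze $t=0$ and set $q^0=q(0)$. For $k=0,\dots,\ell$, the $k$th \emph{descent path} is the solution of
\begin{equation}\label{desc}
dq/d\tau=-\Pi_{k-1}Z_k^Tz_k,\qquad q|_{\tau=0}=q^k,
\end{equation}
and $q^{k+1}$ is its limit. This is steepest descent on level $k$ with the higher levels held at their optima. Call $q(0)$ \emph{admissible} if each path stays in a compact subset of $\{q:(q,0)\in Q_k\}$. By A3(iii), $\|\Pi_{k-1}Z_k^Tz_k\|\ge c\|z_k\|$. So $z_k$ decays exponentially along such a path, the limit $q^{k+1}$ exists, and $z_0,\dots,z_k$ vanish there.

\begin{theorem}\label{t:stay}
Assume A1--A3 and (\ref{gam}). Let $X$ be a closed convex set containing the leader's path and all $\hat x_j(0)$. Suppose that, for some $R>0$, the set
\[
\mathcal T=\{(q,t)\in Q_\ell:\ {\rm dist}(\psi(q),X)\le R,\ \|z_k\|\le R\ \ (1\le k\le\ell)\}
\]
is closed in $\R^p\times[0,\infty)$, and that $q(0)$ is admissible. Then there is $\kappa_*$, independent of $\dot q(0)$, the dynamic terms and the disturbance, with the following property. If $\kappa\ge\kappa_*$ and $1/T\ge w_0(0)(w_0(0)+\|s(0)\|)$, the motion stays in $Q_0$ for all $t\ge0$ and A4 holds.
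\end{theorem}

\begin{proof}
Otherwise the conclusion fails along a sequence of closed loops with $\kappa\to\infty$. Limits below are taken along subsequences of it. Note that $\sup_t\delta\to0$. We show by induction on $k\le\ell$ that there are times $t_k\ge T$, up to which the motion lies in $Q_0$, such that
\begin{equation}\label{ind}
t_k\to0,\qquad q(t_k)\to q^k,\qquad w_j\|z_j\|^2\big|_{t_k}\to0\quad(j<k).
\end{equation}
On $[0,T]$, while $\|q-q^0\|\le1$, we have $\|\dot q\|\le K(w_0(0)+\|s(0)\|)$. The displacement is thus at most $K/w_0(0)\to0$, and $t_0=T$ satisfies (\ref{ind}). From then on $\|s\|\le1$.

Assume (\ref{ind}) for $k$, and use Lemma \ref{l:sq} with $k$ in place of $\ell$. Choose a compact neighbourhood $\mathcal K$ of the closure of the $k$th path, and $\bar t>0$, with $\mathcal K\times[0,\bar t]\subset Q_k$. Put $\omega=w_k(0)$ and $\tau=\omega(t-t_k)$. Work on a bounded $\tau$-interval, stopping the motion if it reaches $\partial\mathcal K$. There $t\to0$ and $w_k/\omega\to1$. We have $U(t_k)=O(\omega)$, so integration of (\ref{U}) gives
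\begin{equation}\label{L2}
U=O(\omega),\qquad \int\|y/\omega\|^2d\tau=O(1).
\end{equation}
Since $dq/d\tau=-B^Ty/\omega+o(1)$, we may assume that $q$ converges uniformly and that $y/\omega$ converges weakly in $L^2$ to some $\lambda$. In the limit,
\[
z_j=0\ \ (j<k),\qquad \lambda_k=z_k,\qquad dq/d\tau=-\sum_{j\le k}Z_j^T\lambda_j .
\]
The first relation holds because $w_j\|e_j\|^2=O(\omega)$. It shows that $\Pi_{k-1}$ fixes $dq/d\tau$, so applying $\Pi_{k-1}$ to the third gives (\ref{desc}). By uniqueness, the limit is the $k$th path. In particular, no stopping occurs for large $\kappa$.

By (\ref{L2}), each fixed unit $\tau$-interval contains an instant with $\|y\|=O(\omega)$. At that instant $\sum_{j<k}w_j\|e_j\|^2=\sum_{j<k}\|y_j\|^2/w_j\to0$. Taking later and later intervals and a diagonal subsequence, we obtain times $t_k'\to0$ with
\[
q(t_k')\to q^{k+1},\qquad U(t_k')/\omega\to0 .
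\]

Suppose $k<\ell$. By (\ref{U}), there is $K_1\ge1$ such that $\|y\|\ge K_1w_{k+1}$ implies $\dot U\le-c\|y\|^2$. Let $t_{k+1}$ be the first time $t\ge t_k'$ with $\|y\|\le K_1w_{k+1}$. Before that time, and while $(q,t)\in\mathcal K\times[0,\bar t]$,
\[
\|\dot q\|\le K\|y\|\le\frac{-K\dot U}{\sqrt{\omega U}},\qquad \dot U\le-c\,\omega U,\qquad U\ge\frac1{2w_0}.
\]
As in \L ojasiewicz's length estimate, the first inequality bounds the distance travelled by $K\sqrt{U(t_k')/\omega}\to0$. The other two bound the elapsed time by $O(\omega^{-1}\ln\kappa)\to0$. So the motion stays in $\mathcal K\times[0,\bar t]$, $t_{k+1}\to0$ and $q(t_{k+1})\to q^{k+1}$. At $t_{k+1}$ we have $U\le\|y\|^2/(2w_k)=O(\delta)$ and $w_j\|\sigma_j\|^2=O(\delta)$. This proves (\ref{ind}) for $k+1$.

Finally, let $k=\ell$. For large $\kappa$, (\ref{U}) shows that $U\ge w_\ell R^2/8$ implies $\dot U<0$. Since $w_\ell$ is nondecreasing, $U\le w_\ell R^2/8$ holds after $t_\ell'$ as long as the motion is in $Q_\ell$. Then $\|e\|\le R/2$ and $\|z\|\le R$. The transition matrix of (\ref{est}) is nonnegative and (\ref{est}) preserves constants, so $\hat x(t)$ is an average of initial estimates and past leader positions. Thus $\hat x(t)\in X$, and the motion lies in $\mathcal T$ as long as it lies in $Q_\ell$. Because $\mathcal T$ is closed and $Q_\ell$ is open, it never leaves $Q_\ell$. This contradicts the choice of the sequence.
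\end{proof}

Condition (\ref{gam}) cannot be weakened.

\begin{theorem}\label{t:nec}
Fix $\gamma_0\ge\dots\ge\gamma_r>0$. The following are equivalent.\\
(a) Condition (\ref{gam}) holds.\\
(b) Whenever A1--A4 hold, the DCEA achieves the maintask, subtasks $1,\dots,\ell$, and, if $\ell=r$, the residual subtask.
\end{theorem}

\begin{proof}
Theorem \ref{t:main} shows that (a) implies (b). Suppose $\gamma_{k-1}\le2\gamma_k$ for some $k$, so that $w_k^2/w_{k-1}\ge1$. Take one Cartesian manipulator $\ddot q=u$ with $q=(x,z_1,\dots,z_r,\theta)\in\R^{m+r+1}$, $\psi(q)=x$ and $x_0=\hat x\equiv0$. By Theorem \ref{t:bd}, $s\to0$.

If $k\ge2$, put $\zeta=z_{k-1}$, $h_k=\frac12z_k^2+\zeta\sin\theta$, and $h_j=\frac12z_j^2$ for $j\ne k$. Let $\varphi$ be the unit vector along $\theta$. Then
\begin{equation}\label{cex}
\dot\zeta=-w_{k-1}\zeta-w_k\sin\theta+o(1)
\end{equation}
and $\dot\theta-1=-w_k\zeta\cos\theta+o(1)$. Since $w_k\le w_{k-1}$, all coordinates other than $\theta$ are bounded. So A3 and A4 hold with $\ell=r$ on a slab containing the motion. By (b), $\dot\zeta\to0$ and $\dot\theta\to1$. Then (\ref{cex}) gives
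\begin{equation}\label{qs}
\zeta=-(w_k/w_{k-1})(\sin\theta+o(1)),
\end{equation}
and hence $(w_k^2/w_{k-1})(\sin\theta+o(1))\cos\theta\to0$. This is impossible, because $\theta$ passes through $\pi/4$ modulo $2\pi$ at arbitrarily large times.

If $k=1$, let $\zeta$ be the first component of $x$. Put $h_1=\zeta\sin\theta-\theta$, and let $\varphi$ and the other indices vanish. Again (\ref{cex}) holds and $x$ is bounded, so A3 and A4 hold with $\ell=0$. By (b), $\zeta,\dot\zeta\to0$. This gives (\ref{qs}) and $\dot\theta=(1+o(1))w_1$. Each passage of $\theta$ from $-\pi/2$ to $\pi/2$, modulo $2\pi$, takes time $(\pi+o(1))/w_1$. During it the weights change by a factor $1+o(1)$, so $\zeta$ changes by $(2+o(1))w_1/w_0$. Hence $\limsup|\dot\zeta|\ge2/\pi$, a contradiction.
\end{proof}

\begin{remark}
Geometric weights, with $\gamma_k=r+1-k$, violate (\ref{gam}) for every $r\ge1$, although all their consecutive ratios diverge. The mechanism is visible in Lemma \ref{l:sq}. Level $k$ displaces level $k-1$ by an amount of order $w_k/w_{k-1}$, and the resulting potential, of order $w_k^2/w_{k-1}$, acts on all lower levels.
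\end{remark}

\begin{remark}
Exactness has a cost. The feedback gains are unbounded, so sampling or sensor noise would call for a cap on $\mu$, which is not analysed here. The torque bound may be large, especially with the gains of Theorem \ref{t:stay}. The Jacobian must be available, and optimality is relative to $Q_\ell$.
\end{remark}

\section{Example}

This section checks the hypotheses analytically; no simulation is reported. Let one of the MHMs be a planar arm with link lengths $5,5,1,1$ and absolute link angles $\theta_1,\dots,\theta_4$. Let $X$ be a compact convex subset of $\{3\le\|x\|\le7\}$ containing the leader's path and all initial estimates. The first subtask draws the wrist towards the base, and the second raises the tip of link 2. Writing $\psi=d(\cos\alpha,\sin\alpha)$, the indices are
\[
h_1=\tfrac12\|\psi-(\cos\theta_4,\sin\theta_4)\|^2,\qquad h_2=-d\sin\alpha+\sin\theta_3+\sin\theta_4 .
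\]
Let $\vartheta_1=\theta_4-\alpha$ and $\vartheta_2=\theta_3+\pi/2$, both reduced to $(-\pi,\pi]$. Half-angle formulas give (\ref{nf}) with
\begin{gather*}
V_1=\tfrac12(d-1)^2,\qquad z_1=2\sqrt d\,\sin\frac{\vartheta_1}2,\\
V_2=-(d-1)\sin\alpha-1,\qquad z_2=2\sin\frac{\vartheta_2}2,\qquad a_{21}=\frac{\cos(\alpha+\vartheta_1/2)}{\sqrt d}.
\end{gather*}
The functions $V_k$ are cut off smoothly outside $2\le d\le8$.

Both levels are in conflict with higher ones. The wrist cannot reach the base, and the second subtask prefers $\theta_4=-\pi/2$ while the first requires $\theta_4=\alpha$. At the optimum $\nabla h_1$ lies in the row space of $J$, so the optimal motion is algorithmically singular at every instant.

For small $\epsilon>0$, take
\[
Q_0=\{{\rm dist}(\psi,X)<\tfrac12\},\qquad Q_k=Q_{k-1}\cap\{|\vartheta_k|<\pi-\epsilon\},\quad k=1,2 .
\]
On $Q_0$, the tip of link 2 is at a distance between $1/2$ and $19/2$ from the base. So $|\sin(\theta_2-\theta_1)|$ is bounded below, and $(\psi,\vartheta_1,\vartheta_2)$ are uniformly regular coordinates. In them $\bar Z_2$ is triangular, with diagonal $1,1,\sqrt d\cos(\vartheta_1/2),\cos(\vartheta_2/2)$. Thus A3 holds with $\ell=r=2$ and $\varphi=0$, and $\mathcal T$ is closed for small $R$.

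Let $\hat x(0)=x(0)\in X$. Path 0 is then constant, and path $k$ decreases $|\vartheta_k|$ for $k=1,2$. Hence $q(0)$ is admissible for some $\epsilon$, unless one of these two paths starts exactly at its maximum $\vartheta_k=\pi$. Choose $(\gamma_0,\gamma_1,\gamma_2)=(7,3,1)$, so that $\delta=1/(\kappa\mu)$. For admissible $q(0)$ and the gains of Theorem \ref{t:stay}, the arm tracks the leader and both subtask optima with error $O(1/\mu)$ and bounded torque. Here the optima are global, because the half-angle identities hold for all $\vartheta_1,\vartheta_2$.

\section{Conclusion}

The subtask guarantee of \cite{Ge} has been strengthened from following a projected gradient to tracking a nondegenerate lexicographic optimum with any number of conflicting levels. The algorithm needs no dynamic model and keeps the torque bounded, provided that all levels are nondegenerate and the motion eventually stays in the region of nondegeneracy. Theorem \ref{t:stay} gives conditions for the latter, and the condition on the weight exponents is sharp. Measurement noise and changes of active inequality constraints remain open.

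\end{document}
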